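\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\noindent}
\begin{document}

\begin{center}
{\LARGE Causal mediation analysis with a single loss function}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} {\small Double machine learning for natural direct and indirect effects can dispense with the mediator density by using the treatment odds given the mediator. It then requires a nested conditional mean, which is learned in a second step from the output of a first regression. We ask whether all nuisance parameters can instead be trained, tuned and compared by minimizing one loss. They can. We give an explicit loss, convex after a change of variables, whose excess risk bounds the bias of the effect estimator and whose minimization delivers efficient root-$n$ inference. Conversely, with a continuous mediator, every regular density-free loss that recovers the nested mean also reveals both the outcome regression and the treatment odds. We then find the minimax rate over all criteria that score one observation at a time, smooth or not. When one of $J$ candidates is selected, the mean squared error of the nested mean is of order $(r_\mu+\delta_n)(r_\rho+\delta_n)$, where $r_\mu$ and $r_\rho$ are the accuracies available for the regression and the odds and $\delta_n^2=\log J/n$. Our loss attains this rate. A criterion that ignores the odds cannot beat $\sqrt{\log J/n}$ even if the truth is a candidate.}

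\section{Introduction}

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) depend on the mean outcome that would arise if the treatment were set to one value while the mediator responded to the other. Farbmacher, Huber, Laff\'ers, Langen and Spindler (2022), henceforth FHLLS, give two algorithms for estimating this counterfactual by double machine learning (Chernozhukov et al., 2018). The first uses the efficient score of Tchetgen Tchetgen and Shpitser (2012), which contains the conditional density of the mediator. The second uses Bayes' law to replace that density by the odds of treatment given the mediator and the covariates, see also Zheng and van der Laan (2012). FHLLS point out what this costs: a further nuisance parameter appears, the conditional mean of the outcome regression in the opposite treatment arm. They fit it after the outcome regression, on a separate part of the training data.

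This nested mean is the only nuisance parameter in either algorithm whose dependent variable is unobserved. Two sets of estimates for the first algorithm can be ranked by adding up hold-out losses. For the second algorithm it is unclear how to do so, because each nested regression has been aimed at its own first step. The same obstacle arises if one wants to train all nuisance functions together, for example with a shared representation of the covariates. This paper asks whether nesting is really the price of avoiding the density. Is there one density-free loss whose minimizer is the whole vector of nuisance parameters, and what must such a loss contain?

We obtain three answers. First, such a loss exists for exactly the four nuisance functions in the second algorithm of FHLLS, whatever the dimension of the mediator (Theorem 1). Minimizing it once per fold yields an efficient estimator without an inner sample split (Theorem 2). The construction extends to any number of causally ordered mediators (Theorem 5). Second, the treatment odds are forced on us. They play no part in the definition of the nested mean, yet every regular density-free loss that recovers the nested mean reveals them, and the outcome regression too, regardless of which other functions it involves (Theorem 3). Third, we determine how accurately any single criterion can select the nested mean (Theorem 4). The minimax root mean squared error is the geometric mean of the accuracies of the outcome regression and the odds, whereas a two-step procedure attains the better of the two accuracies. One step thus matches two steps when the accuracies are of the same order, and only then. Without the odds, the worst-case error is of order $n^{-1/4}$ even when there are just three candidates and one of them is the truth.

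Existing treatments of nested means proceed in stages. This is true of sequential doubly robust regression (Luedtke et al., 2017; Rotnitzky, Robins and Babino, 2017), of recursive Riesz regression (Chernozhukov et al., 2022b; Rutgers and Singh, 2026), and of the quadruply robust mediation estimator of Qi and Zhang (2026). We borrow the doubly robust pseudo-outcome from this literature and the least squares loss for the odds from Kanamori, Hido and Sugiyama (2009). The joint objectives of Shi, Blei and Veitch (2019) and Chernozhukov et al.\ (2022a) concern nuisance parameters that are not nested. In reinforcement learning, the bias of minimizing squared nested residuals is well known (Baird, 1995), and a standard remedy is a min-max problem (Antos, Szepesv\'ari and Munos, 2008; see van der Laan, Syrgkanis and Kallus, 2026, for model selection).

The closest ideas come from forecast evaluation, where a functional that minimizes an expected loss is called elicitable. Frongillo and Kash (2021) show that a minimal expected loss is elicitable jointly with its minimizer. Fissler and Ziegel (2021) handle a difference of two minimal losses by letting the first-step losses dominate a bounded coupling term, and the loss in Theorem 1 adapts their device to an orthogonal score. Fissler and Hoga (2024) prove that certain two-step risk measures are not jointly elicitable. The proof of Theorem 3 starts from a version of Osband's principle (Osband, 1985; Fissler and Ziegel, 2016). We are not aware of an earlier joint loss for the nested mean, of a result identifying what must be learned alongside it, or of a minimax rate for it in which the infimum runs over loss functions.

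Section 2 defines the parameters. Section 3 states the assumptions and presents the loss, and Section 4 turns it into an estimator. Sections 5 and 6 contain the converse and the minimax rate. Section 7 treats ordered mediators and Section 8 sums up. The analysis is theoretical, and all proofs are collected in the appendix.

\section{Definition of the effects and nuisance parameters}

We observe $n$ independent copies of $W=(Y,M,D,X)$, consisting of an outcome, a vector of mediators, a binary treatment and a vector of covariates. With $M(d)$ and $Y(d,m)$ denoting potential mediators and outcomes, the natural direct and indirect effects are
\[
E[Y(1,M(d))-Y(0,M(d))]\qquad\text{and}\qquad E[Y(d,M(1))-Y(d,M(0))].
\]
The means $E[Y(d,M(d))]$ involve no nesting. We therefore fix $d\in\{0,1\}$ and study $\Psi=E[Y(d,M(1-d))]$.

Put $A=I\{D=d\}$ and $q_0(M,X)=\Pr(A=1|M,X)$. The true nuisance vector is $\eta_0=(\mu_0,\rho_0,\omega_0,p_0)$, where
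\begin{align*}
\mu_0(M,X)&=E[Y|A=1,M,X], & \rho_0(M,X)&=\{1-q_0(M,X)\}/q_0(M,X),\\
\omega_0(X)&=E[\mu_0(M,X)|A=0,X], & p_0(X)&=\Pr(A=1|X).
\end{align*}
We call $\rho_0$ the treatment odds and $\omega_0$ the nested mean. For a generic $\eta=(\mu,\rho,\omega,p)$, and with arguments suppressed, the density-free score of FHLLS is
\begin{equation}\label{score}
\psi(W;\eta)=\omega+\frac{Z-(1-A)\omega}{1-p},\qquad\text{where}\quad Z=(1-A)\mu+A\rho\,(Y-\mu).
\end{equation}

\section{Assumptions and identification by a single loss}

\head{Assumption 1 (selection on observables):}
$\{Y(d',m),M(d'')\}\perp D\,|\,X$ and $Y(d',m)\perp M\,|\,D,X$ for all $d',d'',m$.

\head{Assumption 2 (common support and bounded outcome):}
$\epsilon\le q_0(M,X)\le1-\epsilon$ for a fixed $\epsilon\in(0,1/3]$, and $|Y|\le1$.
\medskip

These assumptions give $\Psi=E[\omega_0(X)]$ (Imai, Keele and Yamamoto, 2010), and Assumption 1 has no other role below. Let $\mathcal P$ be the set of laws of $W$ satisfying Assumption 2. A \emph{candidate} is a vector $\eta$ of measurable functions with $|\mu|\le1$, $0\le\rho\le1/\epsilon$, $|\omega|\le1$ and $\epsilon\le p\le1-\epsilon$. We write $\Delta_\mu=\mu-\mu_0$ and likewise for the other components. The norm $\|\cdot\|$ is that of $L_2(P)$. The positive constants $c,C$ depend only on $\epsilon$ and may change from line to line.

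It is tempting to add the losses of the two regression steps and minimize the mean of $A(Y-\mu)^2+(1-A)(\mu-\omega)^2$. Minimizing over $\mu$ leaves $E[q_0(1-q_0)(\mu_0-\omega)^2]$ plus a constant, so the solution is
\[
\omega=\frac{E[q_0(1-q_0)\mu_0|X]}{E[q_0(1-q_0)|X]}\qquad\text{instead of}\qquad\omega_0=\frac{E[(1-q_0)\mu_0|X]}{E[1-q_0|X]}.
\]
The difference can be large. Let $A$ be a fair coin, let $M\in\{-1,1\}$ equal $1$ with probability $1/2$ if $A=1$ and $3/4$ if $A=0$, and let $\mu_0(M)=M$. Then $\omega_0=1/2$, while the summed loss returns $2/7$.

For $\lambda>0$, consider instead
\begin{equation}\label{loss}
\ell_\lambda(W;\eta)=2\lambda A(Y-\mu)^2+\frac2\lambda\big\{A\rho^2-2(1-A)\rho\big\}+\big\{(1-A)\omega^2-2\omega Z\big\}+(A-p)^2 .
\end{equation}
Here $Z$ is the function of $(\mu,\rho)$ in \eqref{score}, and it is not held fixed during minimization. Define the excess risk and a weighted squared distance by
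\begin{align*}
\mathcal E_\lambda(\eta)&=E[\ell_\lambda(W;\eta)-\ell_\lambda(W;\eta_0)],\\
N_\lambda(\eta)&=\lambda\|\Delta_\mu\|^2+\lambda^{-1}\|\Delta_\rho\|^2+\|\Delta_\omega\|^2+\|\Delta_p\|^2 .
\end{align*}

\head{Theorem 1}
Let Assumptions 1 and 2 hold and let $\lambda>0$.
\begin{enumerate}
\item[(a)] Every candidate satisfies
\begin{equation}\label{excess}
\mathcal E_\lambda(\eta)=E\big[2A\big(\lambda\Delta_\mu^2+\lambda^{-1}\Delta_\rho^2+\omega\Delta_\mu\Delta_\rho\big)+(1-A)\Delta_\omega^2+\Delta_p^2\big].
\end{equation}
Hence $\epsilon N_\lambda\le\mathcal E_\lambda\le3N_\lambda$, and $\eta_0$ is the unique minimizer of the expected loss, up to null sets.
\item[(b)] Every candidate satisfies $|E[\psi(W;\eta)]-\Psi|\le\mathcal E_\lambda(\eta)/(2\epsilon^2)$.
\item[(c)] Put $u_1=2\lambda\mu+\omega\rho$ and $u_2=\omega\mu+2\rho/\lambda$. This change of variables is invertible for $|\omega|\le1$. For each $W$, the loss is jointly convex in $(u_1,u_2,\omega,p)\in\mathbb R^2\times[-1,1]\times\mathbb R$.
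\end{enumerate}
See Appendix A.1 for the proof.

The reason for (a) is Neyman orthogonality. Distorting $\mu$ and $\rho$ changes the conditional mean of $Z$ only through the product $\Delta_\mu\Delta_\rho$, and the first two terms of \eqref{loss} charge more for the distortion than the third term can gain from it. By (b), differences in hold-out loss estimate differences in an upper bound on the bias of the final estimator. Any $\lambda$ is valid, and $\lambda=1$ is a natural default.

\section{Estimation of the counterfactual with cross-fitting}

Let $\mathcal H_n$ be a set of candidates. It need not be a product of four function classes, so the components may share parameters. Let $K\ge2$ be fixed and, for simplicity, let it divide $n$.

\head{Algorithm 1: Estimation of $E[Y(d,M(1-d))]$ from the loss \eqref{loss}}
\begin{enumerate}
\item Divide the observations into $K$ folds of equal size.
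\item For each fold $k$, let $\hat\eta^k$ minimize over $\mathcal H_n$ the average of $\ell_{\lambda_n}$ on the other folds.
\item Evaluate $\psi(W_i;\hat\eta^k)$ for all $i$ in fold $k$, and let $\hat\Psi$ be the average of these $n$ values.
\end{enumerate}

\head{Assumption 3 (size of the candidate set):}
$\mathcal H_n$ has a subset of at most $J_n$ elements, $J_n\ge3$, such that each member of $\mathcal H_n$ is within $1/n$ of one of them, componentwise in the supremum norm. Measurable minimizers exist in step 2.

\head{Theorem 2}
Let Assumptions 1--3 hold, where the law may change with $n$, and put
\[
e_n=\inf_{\eta\in\mathcal H_n}N_{\lambda_n}(\eta)+(\lambda_n+\lambda_n^{-1})\frac{\log J_n}{n}.
\]
\begin{enumerate}
\item[(a)] $E[N_{\lambda_n}(\hat\eta^k)]\le Ce_n$ for each $k$.
\item[(b)] If $e_n=o(n^{-1/2})$ and $\sigma^2=\mathrm{Var}\,\psi(W;\eta_0)$ is bounded away from zero, then $\sqrt n(\hat\Psi-\Psi)/\sigma\to N(0,1)$ in distribution.
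\end{enumerate}
See Appendix A.2 for the proof.

The variance $\sigma^2$ is the efficiency bound of Tchetgen Tchetgen and Shpitser (2012). As an example, let all four components be fixed Lipschitz transformations of $s$-sparse linear indices in $v_n$ bounded regressors, with bounded coefficients. Then $\log J_n=O(s\log(nv_n))$. If this model is correct and $\lambda_n=1$, the requirement in (b) is met under the familiar condition $s\log(nv_n)=o(\sqrt n)$.

\section{Necessity of the treatment odds}

The definition of $\omega_0$ does not mention $\rho_0$, so one might hope for a loss that omits the odds or uses some other auxiliary function in their place. We call a loss \emph{density-free} if it has the form
\[
\ell\big(A,Y,M,X;\,u(M,X),\,v(X)\big),
\]
where $u$ takes values in an arbitrary measurable space and $v$ in an open set $\mathcal V\subset\mathbb R^l$. The fitted functions are thus evaluated at the observed mediator and never integrated over it. We do not prescribe what $u$ and $v$ stand for.

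Such a loss is minimized separately at each covariate value, so in this section we fix that value and drop $X$. Let $\mathcal Q$ be the set of laws $Q$ of $(A,Y)$ on $\{0,1\}\times[-1,1]$ with $q(Q)=Q(A=1)\in[\epsilon,1-\epsilon]$, and write $\mu(Q)=E_Q[Y|A=1]$. A law $P\in\mathcal P$ consists of a mediator distribution and conditional laws $Q_m\in\mathcal Q$. Minimizing over $u$ first gives the profiles
\begin{equation}\label{profile}
G(v,m,Q)=\min_uE_Q[\ell(A,Y,m;u,v)],\qquad \bar G_P(v)=E_P[G(v,M,Q_M)].
\end{equation}

\head{Assumption 4 (regular recovery of the nested mean):}
\begin{enumerate}
\item[(a)] $\ell$ is bounded and measurable, and the minimum in \eqref{profile} is attained by a measurable selection. $G$ is twice continuously differentiable in $v$. Its first two derivatives are bounded uniformly in $(m,Q)$ on compact subsets of $\mathcal V$.
\item[(b)] There is a continuously differentiable $\tau:\mathcal V\to\mathbb R$ such that, for every $P\in\mathcal P$, every minimizer $(u(\cdot),v)$ of the expected loss satisfies $\tau(v)=\omega_0$.
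\item[(c)] Under the law $P^0\in\mathcal P$ of interest, $M$ has no atoms, $\bar G_{P^0}$ has a well-separated minimizer $v_0$ with positive definite Hessian, and $\nabla_vG(v_0,M,Q_M)$ has a nonsingular covariance matrix.
\end{enumerate}

Part (b) says that the loss recovers the nested mean. Apart from the absence of atoms, parts (a) and (c) are conditions of the usual kind for M-estimation. Well separated means that the infimum outside any neighbourhood of $v_0$ exceeds the minimum. The loss \eqref{loss} without its last term is an example, with $u=(\mu,\rho)$ and $v=\omega\in(-1,1)$. Its profile is $\{1-q(Q)\}\{\omega^2-2\omega\mu(Q)\}$ plus a term free of $\omega$, so (c) holds whenever $M$ has no atoms and $\mu_0(M)$ is not constant.

\head{Theorem 3}
Let a density-free loss satisfy Assumption 4, and fix any $m$. If one value $u$ attains the minimum in $G(v_0,m,Q)$ for both $Q=Q^0$ and $Q=Q^1$, then
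\[
\mu(Q^0)=\mu(Q^1)\qquad\text{and}\qquad q(Q^0)=q(Q^1).
\]
Consequently, if $(u_0(\cdot),v_0)$ minimizes the expected loss under $P^0$, then $\mu_0(M)$ and $\rho_0(M)$ can almost surely be computed from $(M,u_0(M),v_0)$ by a rule that depends on the loss alone.
\medskip

\noindent See Appendix A.3 for the proof.

Theorems 1 and 3 together single out $(\mu_0,\rho_0,\omega_0)$ as the smallest collection of functions through which a regular density-free loss can recover the nested mean. Fitting the entire conditional distribution of $Y$ given $(D,M,X)$ is no substitute for the odds, and neither is fitting finitely many further functions of $X$. Some richness of the mediator is essential. If it has finite support, $v$ can contain its whole conditional distribution, which leads back to the first algorithm of FHLLS.

\section{The minimax rate of a single criterion}

Theorem 3 leaves room for losses that are irregular, or that are slightly biased and tuned to the sample size. For instance, one could give the first step an increasing weight in the summed loss of Section 3. We now allow for all such possibilities.

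A \emph{criterion} is any measurable real function $\ell(W;\eta_X)$ of an observation and of the candidate at that observation's covariate value, $\eta_x=(\mu(\cdot,x),\rho(\cdot,x),\omega(x),p(x))$. It may be discontinuous or unbounded, may sum or integrate over the mediator, and may depend on $n$ and on the numbers $J,r_\mu,r_\rho$ below. Given an ordered list $\mathcal H$ of candidates, it selects the first one, $\hat\eta$, that minimizes $\sum_i\ell(W_i;\eta_{X_i})$. One may think of the candidates as estimates trained on other data.

For $r_\mu,r_\rho\in[0,1]$, put $\underline r=\min(r_\mu,r_\rho)$. Let $\mathcal C$ be the set of pairs $(P,\mathcal H)$ such that $P\in\mathcal P$, the list has at most $J$ entries, and at least one entry satisfies
\begin{equation}\label{good}
\|\Delta_\mu\|\le r_\mu,\qquad\|\Delta_\rho\|\le r_\rho,\qquad\|\Delta_\omega\|\le\underline r,\qquad\|\Delta_p\|\le\underline r .
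\end{equation}
An accurate nested mean is thus on the list, and the issue is whether the criterion can find it.

\head{Theorem 4}
Suppose that the mediator can take at least four values and the covariates infinitely many. Let $3\le J\le e^{n/50}$ and $\delta_n=\sqrt{\log J/n}$.
\begin{enumerate}
\item[(a)] With the infimum taken over all criteria,
\[
c\,(r_\mu+\delta_n)(r_\rho+\delta_n)\ \le\ \inf_\ell\ \sup_{(P,\mathcal H)\in\mathcal C}E\|\hat\omega-\omega_0\|^2\ \le\ C\,(r_\mu+\delta_n)(r_\rho+\delta_n).
\]
The upper bound is attained by $\ell_\lambda$ with $\lambda=(r_\rho+\delta_n)/(r_\mu+\delta_n)$.
\item[(b)] A two-step procedure that first selects $\mu$ and $\rho$ and then selects $\omega$ satisfies $E\|\hat\omega-\omega_0\|^2\le C(\underline r+\delta_n)^2$ on $\mathcal C$.
\end{enumerate}
See Appendix A.4 for the proof. Part (b) is a routine property of doubly robust regression and is included as a benchmark.

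Suppose the list contains $\eta_0$. Then $\ell_1$ achieves the mean squared error $\log J/n$. A criterion that does not use $\rho$ makes the same selection whatever the $\rho$-components are, so the lower bound for $r_\mu=0$ and $r_\rho=1$ applies to it. Its worst-case mean squared error is at least of order $\sqrt{\log J/n}$. The same holds for a criterion that does not use $\mu$. Such criteria cannot guarantee the customary $o(n^{-1/4})$ accuracy for the nested mean, even with $J=3$.

The theorem also measures what nesting buys. When $r_\mu+\delta_n$ and $r_\rho+\delta_n$ are of different orders, every single criterion passes part of the larger error on to the nested mean, whereas two steps do not. These are statements about the nuisance parameter $\omega_0$. They are not lower bounds for $\Psi$, whose estimation can tolerate a poor $\hat\omega$ if $p_0$ is estimated very well.

The lower bound rests on the following observation. For each value of $(\mu_0,\omega_0)$ there is a line segment of laws that share it and differ in the odds, and the direction of this segment turns as $\mu_0$ changes. Following the segments around a closed loop shows that a criterion cannot both penalize a wrong $\omega$ strongly and treat neighbouring candidates alike. The covariates allow these two weaknesses to be exploited in different strata of the same population.

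\section{Extension to ordered mediators}

With mediators $M_1,\dots,M_T$ in causal order, path-specific effects involve $T$ levels of nesting (Zhou, 2022). Let $H_j=(X,M_1,\dots,M_j)$ for $j=0,\dots,T$, and let $A_0,\dots,A_T$ be any indicators with $E[A_j|H_j]>0$. Define $\mu^0_T=E[Y|A_T=1,H_T]$ and, for $j=T,\dots,1$,
\[
\mu^0_{j-1}=E[\mu^0_j|A_{j-1}=1,H_{j-1}],\qquad\rho^0_j=\frac{E[A_{j-1}|H_j]}{E[A_j|H_j]} .
\]
For $A_j=I\{D=d_{j+1}\}$, the mean of $\mu^0_0$ is the generalized mediation functional. If $A_j$ indicates adherence to a treatment sequence up to period $j$, it is the g-formula for that sequence.

Suppose $|Y|\le1$ and $\rho^0_j\le R$, and consider functions of $H_j$ with $|\mu_j|\le1$ and $0\le\rho_j\le R$. Put $Z_T=A_TY$ and $Z_{j-1}=A_{j-1}\mu_j+\rho_j(Z_j-A_j\mu_j)$, and let
\begin{equation}\label{multi}
\ell=\sum_{j=0}^T(R+2)^j\big(A_j\mu_j^2-2\mu_jZ_j\big)+\sum_{j=1}^T(R+2)^j\big(A_j\rho_j^2-2A_{j-1}\rho_j\big).
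\end{equation}

\head{Theorem 5}
The excess risk of \eqref{multi} over its value at $(\mu^0_j,\rho^0_j)_j$ lies between $V/2$ and $3V/2$, where
\[
V=\sum_{j=0}^T(R+2)^jE[A_j(\mu_j-\mu_j^0)^2]+\sum_{j=1}^T(R+2)^jE[A_j(\rho_j-\rho_j^0)^2].
\]
See Appendix A.5 for the proof. One minimization therefore suffices at any depth of nesting. We do not claim that the geometric weights are optimal.

\section{Conclusion}

The treatment odds were brought into mediation analysis to remove the mediator density from the efficient score. We have shown that they also make the sequential fitting of the nested mean unnecessary, and that no regular density-free loss can achieve this without revealing them. The proposed loss is minimax rate optimal among all criteria that score one observation at a time, and it is as accurate as two-step selection when the outcome regression and the odds are equally hard to learn. Our results assume bounded outcomes and strict overlap. In the unbalanced case the optimal $\lambda$ depends on accuracies that are typically unknown. The finite sample performance of joint training remains to be studied.

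\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Antos, A., C. Szepesv\'ari and R. Munos (2008): Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning}, 71, 89--129.
\item Baird, L. (1995): Residual algorithms: reinforcement learning with function approximation. \emph{ICML}.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018): Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, C1--C68.
\item Chernozhukov, V., W. Newey, V. Quintas-Mart\'inez and V. Syrgkanis (2022a): RieszNet and ForestRiesz: automatic debiased machine learning with neural nets and random forests. \emph{ICML}.
\item Chernozhukov, V., W. Newey, R. Singh and V. Syrgkanis (2022b): Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.
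\item Farbmacher, H., M. Huber, L. Laff\'ers, H. Langen and M. Spindler (2022): Causal mediation analysis with double machine learning. \emph{Econometrics Journal}, 25, 277--300.
\item Fissler, T. and Y. Hoga (2024): Backtesting systemic risk forecasts using multi-objective elicitability. \emph{Journal of Business \& Economic Statistics}, 42, 485--498.
\item Fissler, T. and J. Ziegel (2016): Higher order elicitability and Osband's principle. \emph{Annals of Statistics}, 44, 1680--1707.
\item Fissler, T. and J. Ziegel (2021): On the elicitability of range value at risk. \emph{Statistics \& Risk Modeling}, 38, 25--46. arXiv:1902.04489.
\item Frongillo, R. and I. Kash (2021): Elicitation complexity of statistical properties. \emph{Biometrika}, 108, 857--879.
\item Imai, K., L. Keele and T. Yamamoto (2010): Identification, inference and sensitivity analysis for causal mediation effects. \emph{Statistical Science}, 25, 51--71.
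\item Kanamori, T., S. Hido and M. Sugiyama (2009): A least-squares approach to direct importance estimation. \emph{Journal of Machine Learning Research}, 10, 1391--1445.
\item Luedtke, A., O. Sofrygin, M. van der Laan and M. Carone (2017): Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.
\item Osband, K. (1985): \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.
\item Pearl, J. (2001): Direct and indirect effects. \emph{Uncertainty in Artificial Intelligence}, 411--420.
\item Qi, Z. and Y. Zhang (2026): Quadruply robust methods for causal mediation analysis. arXiv:2601.22592.
\item Robins, J. and S. Greenland (1992): Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology}, 3, 143--155.
\item Rotnitzky, A., J. Robins and L. Babino (2017): On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.
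\item Rutgers, W. and R. Singh (2026): Generated outcomes as generated regressors: equivalences in recursive causal estimation. arXiv:2606.29009.
\item Shi, C., D. Blei and V. Veitch (2019): Adapting neural networks for the estimation of treatment effects. \emph{NeurIPS}.
\item Tchetgen Tchetgen, E. and I. Shpitser (2012): Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. \emph{Annals of Statistics}, 40, 1816--1845.
\item Tsybakov, A. (2009): \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Laan, L., V. Syrgkanis and N. Kallus (2026): Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
\item Zheng, W. and M. van der Laan (2012): Targeted maximum likelihood estimation of natural direct effects. \emph{International Journal of Biostatistics}, 8.
\item Zhou, X. (2022): Semiparametric estimation for causal mediation analysis with multiple causally ordered mediators. \emph{Journal of the Royal Statistical Society B}, 84, 794--821.
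\end{list}}

\appendix
\numberwithin{equation}{section}
\bigskip
\noindent\textbf{\LARGE Appendix}

\section{Proofs}

\subsection{Proof of Theorem 1}

Since $1-q_0=q_0\rho_0$, we have $E[Z|M,X]=q_0\rho_0\mu-q_0\rho\Delta_\mu=(1-q_0)\mu_0-q_0\Delta_\mu\Delta_\rho$. Therefore
\begin{equation}\label{dr}
E[Z|X]=(1-p_0)\omega_0-E[A\Delta_\mu\Delta_\rho|X].
\end{equation}

\textbf{Part (a).} The first, second and fourth terms of \eqref{loss} have excess risks $2\lambda E[A\Delta_\mu^2]$, $2\lambda^{-1}E[A\Delta_\rho^2]$ and $E[\Delta_p^2]$. By \eqref{dr}, the third term has mean
\[
E[(1-A)(\omega^2-2\omega\omega_0)]+2E[A\omega\Delta_\mu\Delta_\rho],
\]
which is $-E[(1-A)\omega_0^2]$ at $\eta_0$. This proves \eqref{excess}. The two bounds follow from Assumption 2 and $2|\omega\Delta_\mu\Delta_\rho|\le\lambda\Delta_\mu^2+\lambda^{-1}\Delta_\rho^2$.

\textbf{Part (b).} Inserting \eqref{dr} into \eqref{score} gives
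\[
E[\psi(W;\eta)]-\Psi=-E\Big[\frac{A\Delta_\mu\Delta_\rho+\Delta_\omega\Delta_p}{1-p}\Big].
\]
The absolute value is at most $N_\lambda/(2\epsilon)\le\mathcal E_\lambda/(2\epsilon^2)$.

\textbf{Part (c).} We have $u=\Sigma(\omega)(\mu,\rho)'$ with $\Sigma(\omega)=\left(\begin{smallmatrix}2\lambda&\omega\\ \omega&2/\lambda\end{smallmatrix}\right)$, which is positive definite for $|\omega|<2$. Expanding \eqref{loss} yields
\[
\ell_\lambda=A\,u'\Sigma(\omega)^{-1}u-2AYu_1-2(1-A)u_2+(1-A)\omega^2+(A-p)^2+2\lambda AY^2 .
\]
The function $u'\Sigma(\omega)^{-1}u=\sup_{t\in\mathbb R^2}\{2t'u-t'\Sigma(\omega)t\}$ is a supremum of affine functions of $(u,\omega)$ and hence convex. The other terms are convex as well. \hfill$\square$

\subsection{Proof of Theorem 2}

Write $Pg$ for the population mean of $g$ and $P_ng$ for its mean over $n$ independent observations. The following oracle inequality is standard.

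\head{Lemma 1}
Let $g_1,\dots,g_J$, $J\ge3$, satisfy $|g_j|\le B$ and $Pg_j^2\le B\,Pg_j$. If $P_ng_{\hat\jmath}\le\min_jP_ng_j+\nu$, then $E[Pg_{\hat\jmath}]\le3\min_jPg_j+2\nu+CB\log J/n$.
\medskip

\noindent\textbf{Proof.} By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
|(P_n-P)g_j|\le\sqrt{2Bt\,Pg_j/n}+4Bt/(3n)\le Pg_j/2+3Bt/n .
\]
A union bound and integration over $t$ show that $U=\max_j\{|(P_n-P)g_j|-Pg_j/2\}_+$ has mean at most $3B(1+\log2J)/n$. For every $j$,
\[
\tfrac12Pg_{\hat\jmath}\le P_ng_{\hat\jmath}+U\le P_ng_j+\nu+U\le\tfrac32Pg_j+\nu+2U. \tag*{$\square$}
\]

\textbf{Part (a).} Drop the index of $\lambda_n$ and put $\Lambda=\lambda+\lambda^{-1}$. For any two candidates,
\[
|\ell_\lambda(W;\eta)-\ell_\lambda(W;\tilde\eta)|\le C\big\{(1+\lambda)|\mu-\tilde\mu|+(1+\lambda^{-1})|\rho-\tilde\rho|+|\omega-\tilde\omega|+|p-\tilde p|\big\}.
\]
Note that $(1+\lambda)^2\le2\Lambda\lambda$ and $(1+\lambda^{-1})^2\le2\Lambda/\lambda$. With Theorem 1(a), it follows that $g_\eta=\ell_\lambda(\cdot;\eta)-\ell_\lambda(\cdot;\eta_0)$ satisfies
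\begin{equation}\label{bern}
|g_\eta|\le C\Lambda,\qquad Pg_\eta^2\le C\Lambda N_\lambda(\eta)\le C\Lambda\,Pg_\eta .
\end{equation}
Moving from a member of $\mathcal H_n$ to its approximation in the finite subset of Assumption 3 changes $g_\eta$ by at most $C\Lambda/n$ everywhere. Apply Lemma 1 to that subset, with $\nu=C\Lambda/n$ and a training sample of size at least $n/2$. This gives $E[\mathcal E_\lambda(\hat\eta^k)]\le3\inf_{\mathcal H_n}\mathcal E_\lambda+C\Lambda\log J_n/n$, and Theorem 1(a) yields the claim.

\textbf{Part (b).} Condition on the training sample for fold $k$. By Theorem 1 and part (a), the mean of $\psi(W;\hat\eta^k)-\psi(W;\eta_0)$ is $O_p(e_n)=o_p(n^{-1/2})$. The score is Lipschitz in the values of a candidate, so the second moment of this difference is at most $C\Lambda N_\lambda(\hat\eta^k)=O_p(\Lambda e_n)$. This is $o_p(1)$ because $\Lambda\le ne_n$. Chebyshev's inequality in each fold now gives $\hat\Psi=P_n\psi(\cdot;\eta_0)+o_p(n^{-1/2})$. The scores are uniformly bounded, so Lindeberg's theorem applies. \hfill$\square$

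\subsection{Proof of Theorem 3}

\textbf{Step 1: nearby values of $v$ are minimizers for nearby laws.} Choose a closed ball $\mathcal B\subset\mathcal V$ around $v_0$ on which the Hessian of $\bar G_{P^0}$ is positive definite. Suppose that the distribution of $(M,Q_M)$ under $P$ is sufficiently close in total variation to that under $P^0$. By Assumption 4(a) and (c), the Hessian of $\bar G_P$ is then positive definite on $\mathcal B$, and the infimum of $\bar G_P$ outside $\mathcal B$ exceeds $\bar G_P(v_0)$. For such $P$, a stationary point in $\mathcal B$ is the global minimizer.

Let $g(M)=\nabla_vG(v_0,M,Q_M)$, which is bounded and has mean zero under $P^0$. With expectations under $P^0$, put
\[
\beta(v)=-E[\nabla_vG(v,M,Q_M)\,g(M)']^{-1}E[\nabla_vG(v,M,Q_M)].
\]
By Assumption 4(c), $\beta$ is well defined and continuous near $v_0$, and $\beta(v_0)=0$. Let $P_v$ have density $1+g(M)'\beta(v)$ with respect to $P^0$. It has the same conditional laws $Q_m$, and $\nabla\bar G_{P_v}(v)=0$ by construction. Thus, for $v$ near $v_0$, the point $v$ minimizes $\bar G_{P_v}$, and the nested mean under $P_v$ is $\tau(v)$. The Hessian $H(v)$ of $\bar G_{P_v}$ at $v$ and the probability $p(v)=P_v(A=1)$ are continuous in $v$.

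\textbf{Step 2: a first-order identity.} Fix $m$ and $Q\in\mathcal Q$. Mix $P_v$, with weight $1-t$, and the law under which $M=m$ and $(A,Y)\sim Q$, with weight $t$. Since $m$ is not an atom under $P_v$, the profile of the mixture is $(1-t)\bar G_{P_v}+tG(\cdot,m,Q)$. By Step 1 and the implicit function theorem, its minimizer has right derivative $-H(v)^{-1}\nabla_vG(v,m,Q)$ at $t=0$. The nested mean of the mixture is
\[
\frac{(1-t)\{1-p(v)\}\tau(v)+t\{1-q(Q)\}\mu(Q)}{(1-t)\{1-p(v)\}+t\{1-q(Q)\}} .
\]
By Assumption 4(b), this equals $\tau$ at the minimizer. Differentiating at $t=0$ gives
\begin{equation}\label{osband}
\kappa(v)'\nabla_vG(v,m,Q)=\{1-q(Q)\}\{\mu(Q)-\tau(v)\},
\end{equation}
where $\kappa(v)=-\{1-p(v)\}H(v)^{-1}\nabla\tau(v)$ is continuous and does not depend on $(m,Q)$.

\textbf{Step 3: two concave functions.} By Peano's theorem there is a curve $v_t$, $|t|\le t_0$, through $v_0$ with $\dot v_t=\kappa(v_t)$. Put $\phi(Q)=\{1-q(Q)\}\mu(Q)$ and $G_0=G(v_0,m,\cdot)$. Integrating \eqref{osband} along the curve gives
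\[
G(v_t,m,Q)=G_0(Q)+t\phi(Q)-\{1-q(Q)\}\int_0^t\tau(v_s)\,ds .
\]
The left side is concave in $Q$, as a minimum of linear functions, and $q(Q)$ is linear. Hence both $G_+=G_0+t_0\phi$ and $G_-=G_0-t_0\phi$ are concave on $\mathcal Q$.

\textbf{Step 4: laws that share a minimizer.} Let $u$ attain the minimum for $Q^0$ and $Q^1$, and put $Q^s=(1-s)Q^0+sQ^1$. Then $u$ attains the minimum for every $Q^s$, so $G_0$ is affine on this segment. Because $G_0$ is the average of the concave functions $G_+$ and $G_-$, these are affine on the segment too.

Extend $G_0$, $G_+$ and $\phi$ to positive multiples of laws in $\mathcal Q$ by homogeneity of degree one, which preserves concavity. Fix $\tilde Q\in\mathcal Q$. For $F\in\{G_0,G_+\}$ let
\[
\dot F(s)=\lim_{h\downarrow0}\{F(Q^s+h\tilde Q)-F(Q^s)\}/h\in(-\infty,\infty].
\]
Given $s,s'\in(0,1)$, write $Q^s=\alpha Q^{s'}+(1-\alpha)Q^{s''}$ with $\alpha\in(0,1)$ and $s''\in[0,1]$. By concavity,
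\[
F(Q^s+h\tilde Q)\ge\alpha F(Q^{s'}+h\tilde Q/\alpha)+(1-\alpha)F(Q^{s''}),
\]
with equality at $h=0$. Thus $\dot F(s)\ge\dot F(s')$, and by symmetry $\dot F$ is constant on $(0,1)$. Moreover, $\dot G_0(s)\le E_{\tilde Q}[\ell(A,Y,m;u,v_0)]<\infty$. The corresponding derivative of $\phi=(G_+-G_0)/t_0$ is therefore constant in $s$.

The extension of $\phi$ is $\int(1-A)\,dQ\int AY\,dQ/\int A\,dQ$. With $\mu_s=\mu(Q^s)$ and $\rho_s=\{1-q(Q^s)\}/q(Q^s)$, its derivative is
\[
\dot\phi(s)=\{1-q(\tilde Q)\}\mu_s+q(\tilde Q)\rho_s\{\mu(\tilde Q)-\mu_s\}.
\]
This is constant on $(0,1)$ for every $\tilde Q$. Varying $\mu(\tilde Q)$ shows that $\rho_s$ is constant. Choosing $q(\tilde Q)\ne q(Q^s)$ then shows that $\mu_s$ is constant. By continuity both are constant on $[0,1]$, which is the first claim.

For the second claim, $u_0(m)$ attains the minimum for $Q_m$ at almost every $m$. The rule is to take any $Q\in\mathcal Q$ for which $u_0(m)$ attains the minimum in $G(v_0,m,Q)$, and to report $\mu(Q)$ and $\{1-q(Q)\}/q(Q)$. \hfill$\square$

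\subsection{Proof of Theorem 4}

\subsubsection{Upper bounds}

For part (a), Lemma 1, \eqref{bern} and Theorem 1(a) give
\[
E\|\hat\omega-\omega_0\|^2\le C\big\{\lambda(r_\mu^2+\delta_n^2)+\lambda^{-1}(r_\rho^2+\delta_n^2)+\underline r^2\big\}.
\]
For the stated $\lambda$, each of the three terms is at most $(r_\mu+\delta_n)(r_\rho+\delta_n)$.

For part (b), use one half of the sample to select $\hat\mu$ from the listed $\mu$-components with the loss $A(Y-\mu)^2$, and $\hat\rho$ with the loss $A\rho^2-2(1-A)\rho$. By Lemma 1, their mean squared errors are at most $C(r_\mu^2+\delta_n^2)$ and $C(r_\rho^2+\delta_n^2)$. Condition on this half, form $\hat Z$ from $(\hat\mu,\hat\rho)$, and put $\bar\omega=E[\hat Z|X]/(1-p_0)$. By \eqref{dr} and boundedness,
\[
\|\bar\omega-\omega_0\|\le C\min(\|\hat\mu-\mu_0\|,\|\hat\rho-\rho_0\|).
\]
On the other half, select $\hat\omega$ with the loss $(1-A)\omega^2-2\omega\hat Z$. Its excess risk over $\bar\omega$ is $E[(1-A)(\omega-\bar\omega)^2]$. Lemma 1 bounds the conditional mean of $\|\hat\omega-\bar\omega\|^2$ by $C(\underline r^2+\|\bar\omega-\omega_0\|^2+\delta_n^2)$, and the claim follows.

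\subsubsection{A family of laws and two lemmas}

We first describe laws within one covariate stratum. Label four mediator values by $m\in\{-1,1\}^2$, let $\xi,\zeta\in\mathbb R^2$, and let $A$ be a fair coin. If $A=1$, then $M$ is uniform and $Y\in\{-1,1\}$ has conditional mean $\zeta'm$. If $A=0$, then $M=m$ with probability $(1+\xi'm)/4$ and $Y=0$. In this model,
\[
\mu_0(m)=\zeta'm,\qquad\rho_0(m)=1+\xi'm,\qquad\omega_0=\xi'\zeta,\qquad p_0=1/2 .
\]
For $z=(s,a,b)\in[0,1]\times[-1,2]\times[-1,1]$, define $P_z$ by $\zeta=(1,s)'/6$ and $\xi=(a,b)'/6$ if $r_\mu\le r_\rho$. If $r_\mu>r_\rho$, interchange $\zeta$ and $\xi$. The argument below is the same in both cases once the names $\mu$ and $\rho$ are interchanged, so we assume $r_\mu\le r_\rho$ from now on.

The law $P_z$ is affine in $z$ and has $\omega_0=(a+sb)/36$. Since $|\xi'm|,|\zeta'm|\le1/2$, it satisfies Assumption 2, and each of its twelve support points has probability at least $1/32$. Summing over these points gives
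\begin{equation}\label{chi}
\chi^2(P_z\|P_{\tilde z})\le|\zeta-\tilde\zeta|^2+|\xi-\tilde\xi|^2=|z-\tilde z|^2/36 .
\end{equation}

\head{Lemma 2}
Let $S$ be a sum of independent centered variables, each a function of one draw from some $P_z$. Then $\Pr\{S\le-\mathrm{sd}(S)/23\}\ge\pi_0$, where $\pi_0=1/512$.
\medskip

\noindent\textbf{Proof.} We may assume $\mathrm{sd}(S)>0$. Each summand $U$ has $\max U^2\le32E[U^2]$, so $E[U^4]\le32E[U^2]^2$. By independence, $E[S^4]\le32E[S^2]^2$. H\"older's inequality gives $E|S|\ge\mathrm{sd}(S)/\sqrt{32}$, so the negative part of $S$ has mean at least $\mathrm{sd}(S)/(2\sqrt{32})$. By the Paley--Zygmund inequality, it is at least half its mean with probability at least $1/512$. Finally, $4\sqrt{32}<23$. \hfill$\square$
\medskip

For $\theta=(s,w)\in[0,1]^2$ and $|b|\le1$, put
\[
z_\theta(b)=(s,\,w-sb,\,b).
\]
Let $\eta_\theta$ be the true nuisance vector of $P_{z_\theta(0)}$, extended by zero to any other mediator values. Under $P_{z_\theta(b)}$, its components $\mu$, $\omega$ and $p$ are exactly right, and its $\rho$ is wrong by at most $|b|/3$.

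Fix a criterion and a stratum, and let $R_\theta(z)$ be the expected value of the criterion at $\eta_\theta$ under $P_z$. We use only that $R_\theta$ is a finite affine function of $z$. Let $\beta\in(0,1]$, and let $h$ and $t$ be reciprocals of positive integers. Call two points of the grid $\{0,h,\dots,1\}^2$ neighbours if they are at distance $h$. Define
\begin{equation}\label{gap}
\gamma=\max\big|R_{\tilde\theta}(z_\theta(b))-R_\theta(z_\theta(b))\big|,
\end{equation}
where the maximum is over ordered pairs $(\theta,\tilde\theta)$ of neighbours and over $b=\pm\beta$.

\head{Lemma 3}
There are $\theta=(s,w)$ and $\tilde\theta=(s,\tilde w)$ in $[0,1]^2$ with $|w-\tilde w|=t$ and
\[
R_{\tilde\theta}(z_\theta(0))-R_\theta(z_\theta(0))\le\frac{2\gamma t^2}{h\beta}.
\]

\noindent\textbf{Proof.} Let $R^a_\theta$ and $R^b_\theta$ be the coefficients of $a$ and $b$ in $R_\theta$, and put $\Phi_\theta=R^b_\theta-sR^a_\theta$ for $\theta=(s,w)$. For neighbours $\theta=(s,w)$ and $\tilde\theta=(\tilde s,\tilde w)$, the affine function $b\mapsto(R_{\tilde\theta}-R_\theta)(z_\theta(b))$ has slope
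\begin{equation}\label{slope}
\Phi_{\tilde\theta}-\Phi_\theta+(\tilde s-s)R^a_{\tilde\theta}.
\end{equation}
By \eqref{gap}, this slope is at most $\gamma/\beta$ in absolute value.

There are two paths from $(0,0)$ to $(1,1)$ along the boundary of the grid, each with $2/h$ steps. Sum \eqref{slope} along each path and subtract one sum from the other. The terms $\Phi$ cancel, leaving
\[
\Big|h\sum_{i=1}^{1/h}\big(R^a_{(ih,0)}-R^a_{(ih,1)}\big)\Big|\le\frac{4\gamma}{h\beta}.
\]
Hence $R^a_{(s,0)}-R^a_{(s,1)}\le4\gamma/(h\beta)$ for some $s$. Dividing $[0,1]$ into $1/t$ equal pieces, we find $\theta_1=(s,w)$ and $\theta_2=(s,w+t)$ with $R^a_{\theta_1}-R^a_{\theta_2}\le4\gamma t/(h\beta)$. Since $z_{\theta_2}(0)-z_{\theta_1}(0)=(0,t,0)$,
\[
(R_{\theta_2}-R_{\theta_1})(z_{\theta_1}(0))+(R_{\theta_1}-R_{\theta_2})(z_{\theta_2}(0))=t\,(R^a_{\theta_1}-R^a_{\theta_2})\le\frac{4\gamma t^2}{h\beta}.
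\]
One of the two terms on the left is at most half of this bound. \hfill$\square$

\subsubsection{Lower bound}

Let $L=\lfloor\log_2(J-1)\rfloor$. Then $L\ge1$, $2^L+1\le J$, $n\ge32L$, and $L$ is of the same order as $\log J$. Since $r_\mu\le r_\rho$,
\[
(r_\mu+\delta_n)(r_\rho+\delta_n)\le2(r_\mu+\delta_n)r_\rho+\delta_n^2 .
\]
It therefore suffices to prove the lower bounds $c\delta_n^2$ and $c(r_\mu+\delta_n)r_\rho$ separately.

For the first, let $X$ be uniform on $L$ strata, with law $P_{(0,a_x,0)}$ in stratum $x$ and $a_x\in\{0,\sqrt{L/n}\}$. Let the list consist of the true nuisance vectors of these $2^L$ laws. By \eqref{chi}, the Kullback--Leibler divergence between the sample distributions for two laws that differ in one $a_x$ is at most $1/36$. Since $\omega_0(x)=a_x/36$, Assouad's lemma (Tsybakov, 2009, Section 2.7) gives a maximal risk of at least $cL/n$.

For the second, assume $r_\rho>0$ and fix any criterion. Put
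\[
\beta=r_\rho,\qquad h=\Big\lceil\frac1{\max\{r_\mu,\sqrt{L/n}/23\}}\Big\rceil^{-1},\qquad t=\Big\lceil\sqrt{\frac{32}{\pi_0h\beta}}\Big\rceil^{-1}.
\]
Then $2t^2/(h\beta)\le\pi_0/16$ and $t^2\ge c(r_\mu+\delta_n)r_\rho$.

\textbf{Step 1: two groups of strata.} Let $X$ be uniform on $2L$ strata, and let $\gamma_x$ be the quantity \eqref{gap} in stratum $x$. Divide the strata into $L$ \emph{low} and $L$ \emph{high} ones so that, for some $\gamma_*\ge0$, we have $\gamma_x\le\gamma_*$ in the low strata and $\gamma_x\ge\gamma_*$ in the high strata. In each stratum we choose a true law, a reference point $\theta_x$ and a rival point $\tilde\theta_x$. Let $g_x$ be the criterion at $\eta_{\tilde\theta_x}$ minus the criterion at $\eta_{\theta_x}$, as a function of one observation in that stratum.

In a low stratum, take $(\theta_x,\tilde\theta_x)$ from Lemma 3 and let the true parameter be $z_{\theta_x}(0)$. The reference is then exactly right, the rival has its $\omega$ wrong by $t/36$, and
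\begin{equation}\label{low}
E[g_x]\le\pi_0\gamma_*/16 .
\end{equation}

In a high stratum, take a pair of neighbours and a value $b=\pm\beta$ attaining the maximum in \eqref{gap}. Label the neighbours $\theta_x,\tilde\theta_x$ so that $g_x$ has mean $-\gamma_x$ under $P_z$ for some $z\in\{z_{\theta_x}(b),z_{\tilde\theta_x}(b)\}$. There are two cases.
\begin{itemize}
\item If $h\le r_\mu$, let the true parameter be this $z$. The reference has errors of at most $h/6\le r_\mu$ in $\mu$ and $\omega$, and of at most $\beta/3+h/6\le r_\rho$ in $\rho$. Also $E[g_x]=-\gamma_x$.
\item Otherwise $h\le\sqrt{L/n}/23$. Let the true parameter be $z_{\theta_x}(b)$. The reference is exactly right except for an error of at most $r_\rho/3$ in $\rho$. The true parameter is within $\sqrt2h$ of $z$, so \eqref{chi} and the Cauchy--Schwarz inequality give $E[g_x]\le-\gamma_x+h\,\mathrm{sd}(g_x)$.
\end{itemize}

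\textbf{Step 2: the list.} The first $2^L$ candidates use the rival in every low stratum and run through all choices between rival and reference in the high strata. Each of them has $\|\omega-\omega_0\|^2\ge(t/36)^2/2$. The last candidate uses the reference in all strata. It satisfies \eqref{good}, so the law and the list form a member of $\mathcal C$.

\textbf{Step 3: the last candidate is passed over with constant probability.} Let $n_x$ be the number of observations in stratum $x$, and let $S_x$ be the sum of $g_x$ over them. Call a high stratum \emph{typical} if $n/(4L)\le n_x\le n/L$. By Chebyshev's inequality, a given high stratum fails to be typical with probability at most $8L/n\le1/4$. By Markov's inequality, at least $L/2$ high strata are typical with probability at least $1/2$. Condition on covariates $X_1,\dots,X_n$ for which this is so.

In a typical stratum, Lemma 2 shows that, with probability at least $\pi_0$,
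\[
S_x\le n_xE[g_x]-\sqrt{n_x}\,\mathrm{sd}(g_x)/23\le-n_x\gamma_x\le-\frac{n\gamma_*}{4L}.
\]
In the second case of Step 1, the middle inequality uses $h\sqrt{n_x}\le1/23$. The fraction of typical strata in which this event occurs has mean at least $\pi_0$, so it is at least $\pi_0/2$ with probability at least $\pi_0/2$. When that happens,
\[
\sum_{x\text{ high}}\min(S_x,0)\le-\frac{\pi_0L}{4}\cdot\frac{n\gamma_*}{4L}=-\frac{\pi_0n\gamma_*}{16}.
\]
Independently, \eqref{low} and Lemma 2 give $\sum_{x\text{ low}}S_x\le\pi_0n\gamma_*/16$ with probability at least $\pi_0$.

With unconditional probability at least $\pi_0^2/4$, we therefore have
\[
\sum_{x\text{ low}}S_x+\sum_{x\text{ high}}\min(S_x,0)\le0 .
\]
The left side is the smallest total criterion value among the first $2^L$ candidates, minus the value of the last candidate. On this event one of the first $2^L$ candidates is selected. Hence
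\[
E\|\hat\omega-\omega_0\|^2\ge\frac{\pi_0^2}{8}\Big(\frac t{36}\Big)^2\ge c\,(r_\mu+\delta_n)\,r_\rho. \tag*{$\square$}
\]

\subsection{Proof of Theorem 5}

Write $\Delta_{\mu j}=\mu_j-\mu^0_j$, $\Delta_{\rho j}=\rho_j-\rho^0_j$ and $b_j=E[Z_j-A_j\mu^0_j|H_j]$, so that $b_T=0$. The calculation leading to \eqref{dr} gives
\[
E[Z_{j-1}|H_j]=E[A_{j-1}|H_j]\,\mu^0_j-E[A_j|H_j]\,\Delta_{\mu j}\Delta_{\rho j}+\rho_jb_j .
\]
Conditioning on $H_{j-1}$ yields $b_{j-1}=E[\rho_jb_j-A_j\Delta_{\mu j}\Delta_{\rho j}|H_{j-1}]$. In particular, all $b_j$ vanish at the true functions. By backward induction,
\[
2E|b_j|\le\sum_{i>j}R^{\,i-j-1}E[A_i(\Delta_{\mu i}^2+\Delta_{\rho i}^2)].
\]
Completing the squares in \eqref{multi} shows that the excess risk equals $V-2\sum_j(R+2)^jE[\mu_jb_j]$. Since $|\mu_j|\le1$ and
\[
\sum_{j=0}^{i-1}(R+2)^jR^{\,i-j-1}=\frac{(R+2)^i-R^i}{2}\le\frac{(R+2)^i}{2},
\]
the subtracted term is at most $V/2$ in absolute value. \hfill$\square$

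\end{document}
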